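# Local Likelihood in the Tails: Moment Thresholds for Estimating a Log Density and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loader (1996) showed that a local log-polynomial fit estimates the derivatives of a log density at the optimal rate, near a fixed point of positive density. We ask when this rate holds for the squared error averaged over the whole distribution. The log density is assumed to be $s$-Hölder on $R^d$ with bounded Taylor coefficients at the origin, and the $k$th moment is assumed bounded. For a derivative of order $m<s$, measured in the local length scale of the density, the minimax exponent is $\min\{2(s-m)/(2s+d),\,k/(k+d)\}$ once the bound defining the class is large enough.

Without this scaling, and when $s>2$ and $m\ge1$, thin ridges and spikes in the tails produce a third exponent. We find it exactly for first derivatives in every dimension and for all derivatives in one dimension. In the remaining cases we give bounds, together with the exact moment condition for uniform consistency. The upper bounds are attained by modified local likelihood estimates tuned to the class. They have no logarithmic loss above an explicit moment threshold, and hold up to logarithmic factors otherwise.

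*Some key words and phrases:* Heavy tails; Local likelihood; Minimax rates; Score function.

*AMS subject classifications:* Primary 62G07; Secondary 62G20, 62C20.

## 1 Introduction

Local likelihood began as a regression method (Tibshirani and Hastie, 1987) and was carried over to densities by Loader (1996) and Hjort and Jones (1996). Loader fits a polynomial of degree $p$ to $g=\log f$ in a window. His Theorem 1 shows that, with $s=p+1$ and a suitable bandwidth, the coefficients of order $m$ have squared error $O_p(n^{-\gamma_1})$, where

$$\gamma_1=\frac{2(s-m)}{2s+d}.$$

This is the optimal rate of Stone (1980). The theorem concerns a shrinking neighbourhood of one point, in which the density is nearly constant and observations are plentiful. One of the main arguments for the method is its behaviour in the tails, where neither need be true.

In this paper the theorem is extended to the mean squared error at a point drawn from $f$, uniformly over densities on $R^d$ with a Hölder logarithm and $k$ bounded moments. We show that the number of moments decides whether the exponent $\gamma_1$ survives. For $g$ itself, it survives when $k>2s$ and fails when $k<2s$. For the gradient of $g$ the threshold is

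$$k=\frac{2d(s-1)+s(2s-5)_+}{d+2}. \tag{1}$$

For a derivative of order $m\ge2$ in one dimension it is $2(s-m)(ms+1)/(2m+1)$. In each of these cases we also find the minimax exponent below the threshold. When errors are measured in the local length scale of $f$, we find the exponent for all $m$ and $d$. For unscaled errors with $m\ge2$ and $d\ge2$, our bounds match for large $k$ but leave a gap for smaller $k$.

Section 2 defines the class and the estimates, and section 3 comments on computation. Section 4 contains the theorems and their proofs. The regimes are compared in section 5.

Further asymptotic theory for local likelihood was given by Park, Kim and Jones (2002), by Hall and Tao (2002), and, for multivariate derivatives, by Strähl, Ziegel and Dümbgen (2018). Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) obtain pointwise minimax results for local polynomial estimates of $f$, including at cusps which Loader's theorem excludes. That tails can change an integrated rate is known for estimation of $f$; see Goldenshluger and Lepski (2014).

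The closest work on our loss concerns the score, $m=1$. Wibisono, Wu and Yang (2024) obtain the exponent $\gamma_1$, up to logarithms, for subgaussian densities with $1<s\le2$, and prove a lower bound for $s=2$. They leave $s>2$ open. Bonis, Pham Ngoc and Tran (2026) treat higher smoothness on the torus, and Lewis et al. (2025) treat univariate log-concave densities. Heavy tails have been studied after Gaussian smoothing by Yu and Yu (2026), and the exponent $k/(k+d)$ appears for Gaussian mixtures in arXiv:2612.20249. Gaussian smoothing puts a lower bound on the width of every peak. Our class has no such bound when $s>2$, and this is the source of the third exponent.

## 2 The Local Likelihood Estimates

Let $X_1,\ldots,X_n$ be independent with density $f=e^g$. Fix $s,k>0$, let $p$ be the largest integer less than $s$, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. The class $\mathcal F$ consists of the positive densities on $R^d$ with $g\in C^p$ and

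$$
\begin{gathered}
|\partial^\beta g(x)-\partial^\beta g(y)|\le M|x-y|^{s-p}\quad(|\beta|=p),\\
|\partial^\beta g(0)|\le M\quad(|\beta|\le p),\qquad E\langle X_1\rangle^k\le M .
\end{gathered}\tag{2}
$$

The derivatives of $g$ may be unbounded, as for a normal density. Constants $c,C>0$ depend only on $s,d,k,M$ and the kernel unless stated otherwise, and may change from line to line. If $T_z$ is the Taylor polynomial of $g$ of degree $p$ at $z$, then

$$|\partial^\beta(g-T_z)(x)|\le C|x-z|^{s-|\beta|},\qquad |\beta|\le p. \tag{3}$$

Let $D_j(x)=\max_{|\beta|=j}|\partial^\beta g(x)|$, and define two lengths,

$$\rho(x)=\min\{1,\ D_j(x)^{-1/j}:1\le j\le p\},\qquad \ell(x)=\max\{1,\ D_j(x)^{1/(s-j)}:1\le j\le p\}.$$

Over a distance $\rho(x)$ the density changes by a bounded factor. The length $\ell(x)$ is the distance at which the Taylor remainder can become as large as the Taylor terms. Scales of this kind go back to Fefferman and Phong (1978).

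Fix a multi-index $\alpha$ with $m=|\alpha|\le p$. The minimax risk and its scaled version are

$$\mathcal R_n=\inf_{\hat g}\sup_{\mathcal F}E\int(\hat g-\partial^\alpha g)^2f,\qquad
\mathcal R_n^*=\inf_{\hat g}\sup_{\mathcal F}E\int\rho^{2m}(\hat g-\partial^\alpha g)^2f .$$

Clearly $\mathcal R_n^*\le\mathcal R_n$, with equality when $m=0$.

Our first estimate is Loader's with a restricted parameter space. For this estimate we allow a general support $\mathcal X\subset R^d$. Let $K\ge0$ be bounded and supported in the unit ball, with positive integral.

**Definition 1 (Constrained estimate)** *For $P(z)=\sum_{|\beta|\le p}a_\beta(z-x)^\beta$, let $(\hat a_\beta)$ maximize*

$$\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)P(X_i)-n\int_{\mathcal X}K\Big(\frac{z-x}h\Big)e^{P(z)}dz \tag{4}$$

*subject to $a_0\ge-\log(nh^d)$ and $h^{|\beta|}|a_\beta|\le1$ for $\beta\ne0$. The estimate of $\partial^\alpha g(x)$ is $\alpha!\,\hat a_\alpha$.*

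Far in the tails we need windows much wider than $\rho(x)$, and we combine many of them. Call a number dyadic if it is an integer power of 2. Let $R_n\in[n^\nu,2n^\nu)$ be dyadic, with $\nu$ a large constant, and put $t_n=nR_n^s$. Let $\mathcal P$ be the set of polynomials of degree at most $p$ whose coefficients about the origin are bounded by $t_n$.

A *window* is a pair $(Q,u)$. Here $Q$ is a dyadic cube of side $h$ meeting $\{\langle x\rangle<R_n\}$, the step $u$ is dyadic, and $t_n^{-1}\le u\le h\le R_n$. Let $Q^*$ be the concentric cube of side $(2p+1)h$, and let $T_Q$ be the Taylor polynomial at the centre of $Q$. For large $n$, (2) gives $T_Q\in\mathcal P$.

When $m=0$ the step plays no role, and we use the local likelihood with a uniform kernel:

$$\mathcal L(P)=\sum_{X_i\in Q^*}P(X_i)-n\int_{Q^*}e^P,\qquad b=C_0h^s. \tag{5}$$

When $m\ge1$, choose a coordinate vector $e$ along which $\partial^\alpha$ differentiates, and put $\Delta_uP(z)=P(z+ue)-P(z)$. Toss independent fair coins $Y_i\in\{0,1\}$ and set $Z_i=X_i-uY_ie$. The pair $(Z_i,Y_i)$ has density $f(z+uye)/2$, so the log odds of $Y_i=1$ given $Z_i=z$ are exactly $\Delta_ug(z)$. We use the local logistic likelihood

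$$\mathcal L(P)=\sum_{Z_i\in Q^*}\Big[Y_i\Delta_uP(Z_i)-\log\big(1+e^{\Delta_uP(Z_i)}\big)\Big],\qquad b=C_0uh^{s-1}. \tag{6}$$

This is a local form of the conditional noise-contrastive method of Ceylan and Gutmann (2018).

By (3) we can fix $C_0$ so that $b$ bounds $|g-T_Q|$ on $Q^*$ in case (5), and bounds $|\Delta_u(g-T_Q)|$ on $Q^*$ in case (6). We also require $|\partial^\alpha(g-T_Q)|\le C_0h^{s-m}$ on $Q$. Let $N_Q$ be the number of terms in the sum in (5) or (6).

**Definition 2 (Multiscale estimate)** *For each window with $b\le1$, and a large constant $C_1$, let*

$$\mathcal C=\{P\in\mathcal P:\ \mathcal L(P)\ge\max_{\mathcal P}\mathcal L-C_1(b^2N_Q+\log n)\}.$$

*For $x\in Q$ form the interval $\{\partial^\alpha P(x):P\in\mathcal C\}+[-C_0h^{s-m},C_0h^{s-m}]$. The estimate $\tilde g(x)$ is the point nearest to zero in the intersection of all these intervals. It is zero if the intersection is empty or $\langle x\rangle\ge R_n$.*

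Intersecting confidence intervals is the device of Goldenshluger and Nemirovski (1997). Lewis et al. (2025) also build a score estimate from a confidence band.

## 3 Computation

The criteria (4), (5) and (6) are concave in the $\binom{p+d}{d}$ coefficients, so Definition 1 is a convex program and each set $\mathcal C$ is convex and compact. A point $x$ belongs to $O(\log^2n)$ windows. Each window requires one maximization of the likelihood and two convex programs for the ends of the interval.

The coins can be removed by averaging $\tilde g$ over them, which by Jensen's inequality does not increase either risk. The tuning constants depend on the parameters of the class. They are chosen for the proofs and have not been calibrated for practical use.

## 4 Asymptotic Theory

Theorem 1 is a finite sample form of Loader's bound that remains valid however small $f(x)$ is. Theorem 2 gives the exponent of $\mathcal R_n^*$, and Theorem 3 treats $\mathcal R_n$. Let $A(v)$ be the vector of monomials of degree at most $p$.

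**Theorem 1** *Let $f=e^g$ be any density on $\mathcal X$, fix $x$ and $h$, and put $K_x(v)=K(v)1\{x+hv\in\mathcal X\}$. Suppose the smallest eigenvalue of $\int AA^TK_x$ is at least $\lambda>0$. Suppose also that $T(z)=\sum_{|\beta|\le p}g_\beta(z-x)^\beta$ satisfies $h^{|\beta|}|g_\beta|\le1$ for $\beta\ne0$, and that $|g-T|\le b\le1$ on $\mathcal X\cap\{|z-x|\le h\}$. Then, for every $n$,*

$$E\sum_{|\beta|\le p}h^{2|\beta|}(\hat a_\beta-g_\beta)^2\le C\Big(b^2+\frac1N\Big),\qquad N=nh^de^{g_0},$$

*where $C$ depends only on $p,d,K$ and $\lambda$.*

Remarks:

i) Under the assumptions of Loader's Theorem 1, we have $b=O(h^{p+1})$ and $N\to\infty$. The constraints are then inactive with probability tending to one, and by concavity the constrained and unconstrained estimates agree. His conclusion follows.

ii) No lower bound on $N$ is required, so the inequality can be integrated against $f$.

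Proof of Theorem 1: Put $t_\beta=h^{|\beta|}(a_\beta-g_\beta)$, $V=t^TA$ and $v_i=(X_i-x)/h$. Let $\mu$ have density $K_x(v)e^{T(x+hv)-g_0}$, which is within a constant factor of $K_x$. Up to an additive constant, (4) equals

$$\sum_iK(v_i)V(v_i)-N\int e^Vd\mu .$$

The constraints imply $t_0\ge-\log N$, and $|V-t_0|\le C$ on the unit ball. The criterion is strictly concave and tends to $-\infty$ as $t_0\to\infty$, so it has a unique constrained maximizer. From now on $t$ denotes this maximizer.

The vector $\xi=N^{-1}\sum_iA(v_i)K(v_i)-\int A\,d\mu$ has mean $\int A(e^{g-T}-1)d\mu$, with $g-T$ evaluated at $x+hv$, and total variance at most $C/N$. Hence $E|\xi|^2\le C(b^2+1/N)$.

Suppose $N\ge1$. Then the zero vector is feasible, and optimality in its direction gives

$$\int V(e^V-1)d\mu\le t^T\xi .$$

Fix a large constant $C'$. If $t_0\ge-C'$, then $V$ is bounded below, the left side is at least $c|t|^2$, and $|t|\le C|\xi|$. If $t_0<-C'$, optimality under an increase of $t_0$ gives

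$$\sum_iK(v_i)\le N\int e^Vd\mu\le CNe^{-C'}.$$

The sum has mean at least $cN$. For large $C'$, Chernoff's inequality therefore bounds the probability of this event by $e^{-cN}$. On it $|t|\le C+\log N$, so its contribution is at most $C/N$.

Suppose $N<1$. Either $t_0=-\log N$ or $N\int e^Vd\mu=\sum_iK(v_i)$. In both cases

$$0\le t_0\le\log(1/N)+C+\log_+\sum_iK(v_i).$$

Since $(\log_+y)^2\le y$ and $E\sum_iK(v_i)\le CN$, we get $E|t|^2\le C(1+\log^2N)\le C/N$. $\square$

For the rest of the paper $f\in\mathcal F$ and $n\ge n_0(s,d,k,M)$. For dyadic $R\ge1$ put

$$\Lambda=\log n+(2s+d+k)\log(2R),\qquad S_R=\{x:R\le\langle x\rangle<2R,\ g(x)\ge-\Lambda\}.$$

By (2), the set $\{\langle x\rangle\ge R/2\}$ has probability at most $CR^{-k}$. Define

$$\sigma=\min\{m(s-2)_+,\ 2(s-m)\}.$$

**Lemma 1** *For all $x$, we have $D_j(x)\le C\langle x\rangle^{s-j}$ for $0\le j\le p$, and*

$$\ell(x)\le C\langle x\rangle,\qquad\rho(x)\ge c\langle x\rangle^{-s},\qquad g(x)\le C\log(2\langle x\rangle).$$

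*Also $|g(x+y)-g(x)|\le C$ for $|y|\le(p+1)\sqrt d\,\rho(x)$. On $S_R$,*

$$\rho\ge c\Lambda^{-1}\ell^{-(s-2)_+/2},\qquad \rho^m|\partial^\alpha g|\le C\Lambda,\qquad|\partial^\alpha g|\le C\Lambda^{m+1}\ell^{\sigma/2}. \tag{7}$$

Proof: The bound on $D_j$ follows from (3) with $z=0$, and implies the bounds on $\ell$ and $\rho$. The bound on $g(x+y)-g(x)$ follows from (3) with $z=x$. It gives $1\ge cf(x)\rho(x)^d$, and hence the upper bound on $g$.

Let $x\in S_R$. The first part of (7) is trivial if $p=0$. Otherwise we argue as in Glaeser's (1963) inequality. Put $r=\ell(x)^{-(s-2)_+/2}\le1$. For $2\le j\le p$ we have $D_jr^j\le\ell^{s-js/2}\le1$. Thus

$$g(x+y)=g(x)+\nabla g(x)^Ty+O(1),\qquad|y|\le r .$$

Since $g(x+y)\le C\Lambda$ and $g(x)\ge-\Lambda$, it follows that $D_1r\le C\Lambda$. Hence $\rho\ge cr/\Lambda$.

The other parts of (7) follow from $|g|\le C\Lambda$ when $m=0$, and from $|\partial^\alpha g|\le\min(\rho^{-m},\ell^{s-m})$ when $m\ge1$. $\square$

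The next lemma moves a supremum inside an integral, with no condition on a Gram matrix. It is a version of the sensitivity bounds for truncated quadratic loss of Clarkson, Wang and Woodruff (2019) and Musco et al. (2022).

**Lemma 2** *Let $\mu$ be a finite measure, and let $\mathcal V_0$ be a subset of a $D$-dimensional space $\mathcal V$ of polynomials. If $\delta>0$ and $\int\min(V^2,1)d\mu\le\delta$ for every $V\in\mathcal V_0$, then*

$$\int\sup_{V\in\mathcal V_0}\min(V^2,1)\,d\mu\le8D\delta .$$

Proof: By scaling, assume that $\mu$ is a probability measure. Draw $\xi_0,\ldots,\xi_J$ independently from $\mu$, with $J=\lfloor1/(2\delta)\rfloor$. The leverages $\lambda_i=\sup_{\mathcal V}V(\xi_i)^2/\sum_jV(\xi_j)^2$, with $0/0=0$, are the diagonal entries of an orthogonal projection of rank at most $D$. By symmetry, $E\lambda_0\le D/(J+1)\le2D\delta$.

Fix $V\in\mathcal V_0$. By Markov's inequality, $\sum_{j\ge1}\min(V(\xi_j)^2,1)<1$ with probability at least $1/2$. On that event $\sum_{j\ge1}V(\xi_j)^2<1$, so $\lambda_0\ge\frac12\min(V(\xi_0)^2,1)$. Therefore $E(\lambda_0\mid\xi_0=x)\ge\frac14\min(V(x)^2,1)$ for every $x$. Take the supremum over $V$ and integrate. $\square$

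Write $\mathrm{err}=|\tilde g-\partial^\alpha g|$, and let $\mathcal N(S,h)$ be the least number of balls of radius $h$ that cover $S$.

**Lemma 3** *Given $\nu'>0$, the constant $C_1$ can be chosen so that the following holds with probability at least $1-n^{-\nu'}$. We have $\mathrm{err}\le|\partial^\alpha g|$ everywhere. Moreover, let $R<R_n$, let $S\subset S_R$ be measurable, and let $u,h$ be dyadic with $t_n^{-1}\le u\le h\le c_0R$ and $u\le\inf_S\rho$. Then*

$$\int_S\min(u^{2m}\mathrm{err}^2,1)f\le C\Big(b^2R^{-k}+\mathcal N(S,h)\frac{\log n}n\Big). \tag{8}$$

*Here $b$ is given by (5) or (6), $c_0$ is a small constant, and $C$ may depend on $\nu$ and $\nu'$.*

Proof: Fix a window with $b\le1$. Let $O_i$ be $X_i$ in case (5) and $(Z_i,Y_i)$ in case (6). Let $\mu$ be the law of $O_i$ restricted to the event that $O_i$ enters the sum, and let $\pi$ be the total mass of $\mu$.

In case (5) put $r_P=P-g$. In case (6) let $r_P$ be the log ratio of the conditional probabilities of $Y$ given $Z$ under $P$ and under $g$. In both cases $|r_{T_Q}|\le b$ and $\mathcal L(P)-\mathcal L(g)=W(r_P)$, where

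$$W(r)=\sum r(O_i)-n\int(e^r-1)d\mu .$$

The sum is over observations in the window. In case (6) the integral is zero for $r=r_P$.

We follow the usual bracketing argument for likelihood ratios (Wong and Shen, 1995). For fixed bounded $r$, the inequality $(1+y)^n\le e^{ny}$ gives

$$Ee^{W(r)/2}\le\exp\Big(-\frac n2\int(e^{r/2}-1)^2d\mu\Big),\qquad Ee^{-W(r)}\le\exp\Big(n\int(e^r+e^{-r}-2)d\mu\Big).$$

A grid on the coefficients yields at most $n^C$ functions $r'$ such that each $r_P$, $P\in\mathcal P$, satisfies $r'\le r_P\le r'+1/n$ on the window for one of them. Then $W(r_P)\le W(r')+1$. Also $(e^{r/2}-1)^2\ge c\min(r^2,1)$, and there are at most $n^C$ windows.

Markov's inequality, Chernoff's inequality for $N_Q$, and a union bound now give an event of probability at least $1-n^{-\nu'}$ on which, for every such window and every $P\in\mathcal P$,

$$
\begin{gathered}
W(r_P)\le-cn\int\min(r_P^2,1)d\mu+C\log n,\qquad W(r_{T_Q})\ge-C(nb^2\pi+\log n),\\
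n\pi\le C(N_Q+\log n),\qquad N_Q\le C(n\pi+\log n).
\end{gathered}\tag{9}
$$

These constants do not involve $C_1$. For large $C_1$, (9) implies $T_Q\in\mathcal C$. Every interval in Definition 2 then contains $\partial^\alpha g(x)$, so $\tilde g(x)$ lies between $0$ and $\partial^\alpha g(x)$. This proves the first assertion. It also shows that, for $x\in Q$ with $\langle x\rangle<R_n$,

$$u^m\mathrm{err}(x)\le\sup_{P\in\mathcal C}u^m|\partial^\alpha(P-T_Q)(x)|+2b, \tag{10}$$

because $C_0u^mh^{s-m}\le b$.

Put $\delta=b^2\pi+(\log n)/n$. Each $P\in\mathcal C$ has $W(r_P)\ge W(r_{T_Q})-C_1(b^2N_Q+\log n)$, so (9) gives $\int\min(r_P^2,1)d\mu\le C\delta$. We claim that

$$\int_{S\cap Q}\min(u^{2m}\mathrm{err}^2,1)f\le C\delta . \tag{11}$$

For $m=0$ we have $\int_{Q^*}\min((P-T_Q)^2,1)f\le C\delta$, and (11) follows from Lemma 2 and (10).

For $m\ge1$, let $\Omega=\{z\in Q^*:|\Delta_ug(z)|\le C'\}$ with $C'$ a large constant. The function $\log(1+e^t)$ is increasing, with derivative bounded below on $[-C'-1,C'+1]$. Using only the part of $\mu$ with $Y=0$, we obtain

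$$\int_\Omega\min\big((\Delta_u(P-T_Q))^2,1\big)f\le C\delta,\qquad P\in\mathcal C .$$

By Lemma 2, the same bound holds with the supremum over $\mathcal C$ inside the integral.

There are constants $c_j$ such that every polynomial $V$ of degree at most $p$ satisfies

$$u^m\partial^\alpha V(x)=\sum_{j\in\{0,\ldots,p\}^d}c_j\,\Delta_uV(x+uj). \tag{12}$$

It suffices to check this for $u=1$ and $x=0$. If $\Delta_1V$ vanishes on the grid, it vanishes identically, so $V$ is constant along $e$ and $\partial^\alpha V=0$. Thus the functional on the left is a linear combination of those on the right.

For $x\in S\cap Q$, Lemma 1 gives $x+uj\in\Omega$ and $f(x)\le Cf(x+uj)$. Substituting (12) into (10) and translating each integral proves (11).

At most $C\mathcal N(S,h)$ dyadic cubes of side $h$ meet $S$. The corresponding sets $Q^*$ and $Q^*+ue$ have bounded overlap, and lie in $\{\langle x\rangle\ge R/2\}$ if $c_0$ is small. Their masses $\pi$ therefore sum to at most $CR^{-k}$, and summing (11) gives (8). If $b>1$, (8) is trivial. $\square$

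The lower bounds use densities that place mass of order $R^{-k}$ on a distant plateau, ridge or spike. Let $\chi$ be a smooth radial function with $0\le\chi\le1$, equal to $1$ on $|v|\le1$ and to $0$ on $|v|\ge2$. Choose $x_R$ with $|x_R|=8R$ and write $y=x-x_R$. For $J\in\{0,1,d\}$ put

$$q(y)=y_1^2+\cdots+y_J^2,\qquad w=R^{1-s/2},\qquad e^{-\lambda}R^{d-J}w^J=R^{-k},$$

where the last equation defines $\lambda$, and $q=0$ if $J=0$. Let

$$G(x)=(1-\chi(y/R))\langle x\rangle^s+\chi(y/R)\big(q(y)/w^2+\lambda\big).$$

**Lemma 4** *Suppose $J=0$ or $s>2$. Let $\psi$ be smooth and supported in $|y|\le R$. Suppose its derivatives of order $p$ are $(s-p)$-Hölder with constant 1, and $|\psi|\le1+q/(2w^2)$. There are $R_0$ and $M_0$, depending only on $s,d,k$, such that for $R\ge R_0$ and $M\ge M_0$ the density proportional to $e^{-G+\psi}$ belongs to $\mathcal F$. Its normalizing constant lies in $[c,C]$.*

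Proof: The derivatives of order $j$ of $\langle x\rangle^s$ are $O(\langle x\rangle^{s-j})$, so this function satisfies the Hölder condition with some constant. Since $|\lambda|\le C\log R$, we have $G-\langle x\rangle^s=R^s\Psi(y/R)$, where $\Psi$ is supported in $|v|\le2$ and has derivatives up to order $p+1$ bounded uniformly in $R$. The Hölder constant of $G$ is therefore bounded.

On $|y|\le2R$ we have $\langle x\rangle^s\ge(6R)^s\ge q/w^2+\lambda$ for large $R$. Hence $e^{-G+\psi}\le e^{1-\lambda-q/(2w^2)}$ there, and its integral over this ball is at most $CR^{-k}$. Outside the ball, $e^{-G+\psi}=e^{-\langle x\rangle^s}$. This bounds the normalizing constant, the $k$th moment and the derivatives at the origin. $\square$

We use Assouad's argument (see Tsybakov, 2009) in the following form. Let $f_\omega$ be densities in $\mathcal F$ indexed by vectors of signs, and let $B_i$ be disjoint sets. Suppose $f_\omega=f_{i,\omega_i}=e^{g_{i,\omega_i}}$ on $B_i$. Suppose also that changing one sign moves $f_\omega$ by at most $c/n$ in squared Hellinger distance, with $c$ small. Then

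$$\mathcal R_n\ge c\sum_i\int_{B_i}(\partial^\alpha g_{i,+}-\partial^\alpha g_{i,-})^2\min(f_{i,+},f_{i,-}). \tag{13}$$

To see this, average the risk over $\omega$ and, for each $i$, pair the vectors that differ only in place $i$. The two sample laws have overlap bounded below, and $(t-t_+)^2+(t-t_-)^2\ge(t_+-t_-)^2/2$. The same bound holds for $\mathcal R_n^*$ if $\rho\ge c$ on the sets $B_i$ for all $\omega$.

**Theorem 2** *Let $0\le m\le p$ and $M\ge M_0$, and put $\gamma_2=k/(k+d)$ and $\gamma=\min(\gamma_1,\gamma_2)$. Then*

$$cn^{-\gamma}\le\mathcal R_n^*\le Cn^{-\gamma}(\log n)^C .$$

*The logarithmic factor can be dropped if $\gamma_1<\gamma_2$, that is, if*

$$k>k_1=\frac{2d(s-m)}{d+2m}.$$

*If $m=0$ or $s\le2$, the same statements hold for $\mathcal R_n$.*

Remarks:

i) The condition $M\ge M_0$ is needed only for the lower bounds, here and in Theorem 3.

ii) The bound with logarithms is attained by $\tilde g$. For the bound without them we use the constrained estimate on a growing ball and $\tilde g$ outside it.

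Proof of Theorem 2: Write $\lesssim$ for an inequality up to a factor $C(\log n)^C$.

We first reduce the risk of $\tilde g$ to integrals over the sets $S_R$ with $R<R_n$. The reduction applies to the scaled loss, and also to the unscaled loss whenever $k>\sigma$. On $\{\langle x\rangle<R_n\}$ the error is bounded by a power of $n$ that does not depend on $C_1$. For large $\nu'$, the exceptional event in Lemma 3 thus contributes $O(1/n)$ from this region. In all other cases $\mathrm{err}\le|\partial^\alpha g|$.

The part of the shell $R\le\langle x\rangle<2R$ outside $S_R$ contributes at most $CR^{2s+d}e^{-\Lambda}\le CR^{-k}/n$. By (7), the set $S_R$ contributes at most $C\Lambda^2R^{-k}$ to the scaled loss and $C\Lambda^{2m+2}R^{\sigma-k}$ to the unscaled loss. For large $\nu$, these sum to $O(1/n)$ over $R\ge R_n$. Since $\gamma_1<1$, all these terms are negligible.

Now fix $R<R_n$, so that $\Lambda\lesssim1$, and work on the event of Lemma 3. Split $S_R$ into $O(\log n)$ sets $S=\{w\le\rho<2w\}$ with $w$ dyadic. For dyadic $\varepsilon\le c$, apply (8) with $h=\varepsilon$ and $u=\varepsilon w$. We have $b\le C\varepsilon^s$, $\mathcal N(S,h)\le C(R/\varepsilon)^d$, and $u^m\mathrm{err}\lesssim1$ by (7). Therefore

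$$\int_S\rho^{2m}\mathrm{err}^2f\lesssim R^{-k}\big(\varepsilon^{2(s-m)}+z\,\varepsilon^{-2m-d}\big),\qquad z=R^{d+k}/n. \tag{14}$$

If $z$ is below a small constant, take $\varepsilon$ within a factor 2 of $z^{1/(2s+d)}$. This choice is allowed, since $z\ge1/n$ and $w\ge cR^{-s}$ give $u\ge t_n^{-1}$. The bracket is then at most $Cz^{\gamma_1}\le Cz^\gamma$. For larger $z$, use the bound $\lesssim R^{-k}$ from (7). In both cases,

$$\int_{S_R}\rho^{2m}\mathrm{err}^2f\lesssim R^{-k}z^\gamma=n^{-\gamma}R^{\gamma(k+d)-k}. \tag{15}$$

The power of $R$ is not positive, and there are $O(\log n)$ shells. This proves the upper bound. If $m=0$ or $s\le2$, then $\sigma=0$ and $\rho^{-m}\lesssim1$ on $S_R$, so (15) also holds for the unscaled loss.

Suppose $k>k_1$. Put $\kappa=k/(2(s-m))$ and fix $\eta>0$ with $\eta(\kappa+s)<1/(2s+d)$. On $\{\langle x\rangle\le n^\eta\}$ use Definition 1 with

$$h(x)=n^{-1/(2s+d)}\langle x\rangle^\kappa .$$

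On this ball $h(x)\langle x\rangle^s\to0$ uniformly, so Theorem 1 applies with $T=T_x$ and $b=Ch^s$. The ball contributes to either risk at most

$$C\int\Big(h^{2(s-m)}f+\frac1{nh^{d+2m}}\Big)dx=Cn^{-\gamma_1}\int\big(\langle x\rangle^kf+\langle x\rangle^{-\kappa(d+2m)}\big)dx\le Cn^{-\gamma_1}, \tag{16}$$

because $k>k_1$ means $\kappa(d+2m)>d$. Outside the ball use $\tilde g$. Only shells with $R\ge n^\eta/2$ matter, and the power of $R$ in (15) is now negative, so it absorbs the logarithms.

For the lower bound take $J=0$ in Lemma 4, and let $h=(R^{d+k}/n)^{1/(2s+d)}$, with $R$ such that $h\le1$. Choose at least $c(R/h)^d$ disjoint balls $B_i$ of radius $h$ in $|y|\le R$, with centres $y^{(i)}$. For a small constant $\epsilon$ put

$$\psi=\epsilon h^s\sum_i\omega_i\psi_0\Big(\frac{y-y^{(i)}}h\Big),\qquad\psi_0(v)=v_1\chi(2v). \tag{17}$$

Lemma 4 applies, and $\rho\ge c$ on the balls. Since $\psi_0$ is odd in $v_1$, the normalizing constant does not depend on $\omega$. Changing one sign costs at most $C\epsilon^2h^{2s+d}R^{-k-d}=C\epsilon^2/n$ in squared Hellinger distance.

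The derivative $\partial^\alpha\psi_0$ is not identically zero, since $\psi_0$ is nonzero and compactly supported. Hence (13) gives $\mathcal R_n^*\ge cR^{-k}h^{2(s-m)}$. The choice $R=R_0$ gives $cn^{-\gamma_1}$, and $R=n^{1/(k+d)}$ gives $cn^{-\gamma_2}$. $\square$

For the unscaled loss we must show that the points of $S_R$ with large derivatives occupy few windows. The next lemma says that, for covering purposes, they are no worse than parallel hypersurfaces spaced a distance $\ell$ apart.

**Lemma 5** *Let $s>2$, let $w\le1\le L$ be dyadic, and let*

$$S=\{x\in S_R:\ w\le\rho(x)<2w,\ L\le\ell(x)<2L\}.$$

*For $w\le h\le L$,*

$$\mathcal N(S,h)\le C\Lambda\frac{R^d}{Lh^{d-1}}. \tag{18}$$

Proof: Assume $S$ is nonempty, so that $L\le CR$. If $L$ is at most a constant multiple of $\Lambda w$, then (18) follows from $\mathcal N(S,h)\le C(R/h)^d$. This covers $L=1$, where $w\ge c$.

We may thus assume that $L\ge2$ and that the interval $[C_2\Lambda w,c_2L]$ is nonempty, with $C_2$ large and $c_2$ small. It suffices to prove (18) without the factor $\Lambda$ for $h$ in this interval. Larger $h$ are covered by monotonicity. Smaller $h$ are covered by $\mathcal N(S,h)\le C(h'/h)^d\mathcal N(S,h')$ with $h'=C_2\Lambda w$.

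Fix $x\in S$. Write $U(v)=T_x(x+hv)-g(x)=\sum_{i=1}^pU_i(v)$, with $U_i$ homogeneous of degree $i$. Let $H=\max_i\|U_i\|$, using the supremum norm on the unit ball. Each $\|U_i\|$ is comparable to $D_i(x)h^i$.

Since $L\ge2$, we have $\rho(x)=D_i(x)^{-1/i}$ for some $i$, and $\ell(x)=D_j(x)^{1/(s-j)}$ for some $j=j(x)$. Hence

$$H\ge ch/w,\qquad H\ge ch^s(L/h)^{s-p}.$$

By the choice of $C_2$ and $c_2$, we can make $\Lambda+h^s\le\eta H$ with $\eta$ as small as we wish. Now (3), the upper bound on $g$ in Lemma 1, and $g(x)\ge-\Lambda$ give

$$|g(x+hv)-g(x)-U(v)|\le C\eta H,\qquad U(v)\le C\eta H,\qquad|v|\le2. \tag{19}$$

Any two nonzero homogeneous polynomials are simultaneously nonzero at some unit vector. By compactness, there is a fixed finite set of unit vectors with the following property: for any two such polynomials of degree at most $p$, both have absolute value at least $c$ times their norms at one of these vectors. Choose such a vector $\zeta=\zeta(x)$ for $U_j$ and a part $U_i$ of norm $H$.

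The polynomial $t\mapsto U(t\zeta)$ has a coefficient of size at least $cH$. Its maximum absolute value on each of $[-1,0]$ and $[0,1]$ is therefore at least $cH$. For small $\eta$, (19) forces these extreme values to be negative. So there are $-1\le t_-<0<t_+\le1$ with $U(t_\pm\zeta)\le-cH$.

We have $U(0)=0$ and $|\nabla U|\le CH$ on $|v|\le2$. By (19) there is thus a constant $c_3\le1$ such that

$$g(x+hv+ht_\pm\zeta)<g(x+hv)\qquad\text{for }v\perp\zeta,\ |v|\le c_3 .$$

Say that $x$ *marks* the lines in direction $\zeta$ through these points $x+hv$. The restriction $\phi$ of $g$ to a marked line, parametrized by arc length, has a critical point within distance $h$ of $x+hv$.

Furthermore $|\partial_\zeta^jg(x)|\ge cL^{s-j}$, and by (3),

$$|\partial_\zeta^jg(x+hv)-\partial_\zeta^jg(x)|\le C\Big(\sum_{j<i\le p}L^{s-i}h^{i-j}+h^{s-j}\Big)\le CL^{s-j}c_2^{\,s-p}.$$

For small $c_2$ it follows that

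$$|\phi^{(j)}|\ge cL^{s-j}\quad\text{at }x+hv. \tag{20}$$

Take a maximal $5h$-separated subset of $S$. Suppose $p$ of its points mark the same line, and their projections lie in a segment of length $c_2L$. Their critical points are distinct, so $\phi'$ has $p$ zeros in the concentric segment of length $3c_2L$. By Rolle's theorem each of $\phi',\ldots,\phi^{(p)}$ vanishes somewhere in that segment. The Hölder condition and repeated integration give $|\phi^{(j)}|\le C(c_2L)^{s-j}$ there for $1\le j\le p$. For small $c_2$ this contradicts (20).

Each line is therefore marked by at most $CR/L$ points of the subset. Each point marks a set of parallel lines of cross-sectional measure $ch^{d-1}$, and all marked lines meet a ball of radius $CR$. Integrating over lines in each of the finitely many directions shows that the subset has at most $C(R/h)^{d-1}R/L$ points. When $d=1$ there is just one line. Since the subset is maximal, $\mathcal N(S,h)$ obeys the same bound. $\square$

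For $s>2$ and $m\ge1$ we have $\sigma=s-2$ if $m=1$, and $\sigma=2(s-m)$ if $m\ge2$. Define

$$\theta=(m-2)_+s+\frac{(d-1)s\max(m-1,1)}{2(s-1)},\qquad
\theta'=\begin{cases}\theta,&m=1,\\(m-2)s,&m\ge2,\end{cases}$$

$$\gamma(t)=\min\Big\{\frac{2(s-m)}{2s+d},\ \frac k{k+d},\ \frac{k-\sigma}{k+t}\Big\}.$$

**Theorem 3** *Let $s>2$, $1\le m\le p$ and $M\ge M_0$. If $k\le\sigma$, then $\mathcal R_n\ge c$. If $k>\sigma$, then*

$$cn^{-\gamma(\theta')}\le\mathcal R_n\le Cn^{-\gamma(\theta)}(\log n)^C .$$

*Moreover, $cn^{-\gamma_1}\le\mathcal R_n\le Cn^{-\gamma_1}$ whenever*

$$k>k^*=\max\Big\{k_1,\ \frac{\sigma(2s+d)+2(s-m)\theta}{d+2m}\Big\}.$$

Remarks:

i) If $m=1$ or $d=1$, then $\theta'=\theta$. The exponent is then exact, and for $k<k^*$ the risk exceeds $n^{-\gamma_1}$ by a power of $n$. For $m=1$, $k^*$ reduces to (1). For $d=1$ and $m\ge2$, it reduces to $2(s-m)(ms+1)/(2m+1)$.

ii) For all $m$ and $d$ covered by the theorem, $\mathcal R_n\to0$ if and only if $k>\sigma$.

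iii) If $m\ge2$ and $d\ge2$, then $\theta'<\theta$. We have not determined the exponent for $\sigma<k<k^*$, and we do not claim that $k^*$ is the smallest threshold in this case.

Proof of Theorem 3: Let $k>\sigma$ and $\gamma=\gamma(\theta)$, and use the reduction from the proof of Theorem 2. For $R<R_n$, split $S_R$ into $O(\log^2n)$ sets $S$ as in Lemma 5. For a nonempty $S$ put

$$B=L^{\sigma/2},\qquad h_*=(Bw^{m-1})^{1/(s-1)}.$$

Since $1\le B\le L^{s-m}$, we have $w\le h_*\le L$. On $S$ we have $\mathrm{err}\lesssim B$ by (7), and also $\mathrm{err}\le|\partial^\alpha g|\le w^{-m}$.

For dyadic $\varepsilon\le c$, apply (8) with $u=\varepsilon w$ and with dyadic $h\in[\varepsilon h_*,2\varepsilon h_*)$. The truncation in (8) is inactive, $b\le C\varepsilon^sBw^m$, and $\mathcal N(S,h)\le C\varepsilon^{-d}\mathcal N(S,h_*)$. Lemma 5 gives

$$\int_S\mathrm{err}^2f\lesssim B^2R^{-k}\Big(\varepsilon^{2(s-m)}+\varepsilon^{-2m-d}\frac{R^{d+k}}{n\,Lh_*^{d-1}B^2w^{2m}}\Big).$$

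The product $Lh_*^{d-1}B^2w^{2m}$ is a positive power of $w$ times a power of $L$, and $L^{1-s/2}\lesssim w$ by (7). At $w=L^{1-s/2}$,

$$B^2w^{2m}=L^{-(m-2)_+s},\qquad h_*/L=L^{-s\max(m-1,1)/(2s-2)},$$

so the product equals $L^{d-\theta}$. We therefore obtain the right side of (14) multiplied by $B^2$, with $z=R^{d+k}L^{\theta-d}/n\ge c/n$.

Choose $\varepsilon$ as before when $z$ is small, and use $\mathrm{err}\lesssim B$ otherwise. This gives

$$\int_S\mathrm{err}^2f\lesssim L^\sigma R^{-k}z^\gamma=n^{-\gamma}R^{\gamma(k+d)-k}L^{\sigma+\gamma(\theta-d)} .$$

Since $1\le L\le CR$,

$$\int_{S_R}\mathrm{err}^2f\lesssim n^{-\gamma}\big(R^{\gamma(k+d)-k}+R^{\gamma(k+\theta)-(k-\sigma)}\big).$$

Neither power of $R$ is positive, which proves the upper bound. If $k>k^*$, then $\gamma=\gamma_1$ and both powers are negative. Using (16) on $\{\langle x\rangle\le n^\eta\}$ then removes the logarithms, as in Theorem 2.

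Theorem 2 supplies the lower bounds $cn^{-\gamma_1}$ and $cn^{-\gamma_2}$. It remains to show, for every $k>0$, that

$$\mathcal R_n\ge cR^{\sigma-k},\qquad R=n^{1/(k+\theta')}. \tag{21}$$

This also covers $k\le\sigma$. From now on $w=R^{1-s/2}$, as in Lemma 4.

For $m=1$ we use a ridge. Relabel the coordinates so that $\partial^\alpha=\partial_1$, and take $J=1$ and $h=w^{-1/(s-1)}$. Then $w\le1\le h=o(R)$. Use (17) with at least $c(R/h)^{d-1}$ disjoint balls centred on the hyperplane $y_1=0$.

Now $|\psi|\le\epsilon|y_1|/w$, so Lemma 4 applies. Reflection in $y_1=0$ shows that the normalizing constant does not depend on $\omega$. Each ball has probability comparable to

$$R^{-k}(h/R)^{d-1}=R^{-k-\theta}=1/n .$$

Integrating against the factor $e^{-y_1^2/w^2}$ shows that a change of sign costs at most $C\epsilon^2/n$ in squared Hellinger distance.

On the concentric ball of radius $h/2$ we have $\partial_1\psi=\omega_i\epsilon/w$, and the integral of $\min(f_{i,+},f_{i,-})$ over that ball is at least $c/n$. Thus (13) gives $\mathcal R_n\ge cw^{-2}R^{-k}$, which is (21).

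For $m\ge2$ we use a spike. Take $J=d$ and the two perturbations

$$\psi=\pm\epsilon R^{s-m}y^\alpha\chi(2y/R).$$

Since $m\ge2$, we have $|\psi|\le\epsilon|y|^2/w^2$, and Lemma 4 applies for small $\epsilon$. Before normalization, the squared Hellinger distance between the two functions is at most

$$C\int\psi^2e^{-\lambda-|y|^2/(2w^2)}dy\le C\epsilon^2R^{2(s-m)}w^{2m}R^{-k}=C\epsilon^2R^{-k-(m-2)s}=C\epsilon^2/n .$$

Normalization increases this by at most a constant factor, because the normalizing constants are bounded below.

On $|y|\le R/2$ we have $\partial^\alpha\psi=\pm\epsilon\,\alpha!\,R^{s-m}$, and the minimum of the two densities has integral at least $cR^{-k}$ there. Applying (13) with the single set $B_1=R^d$ gives (21). $\square$

## 5 Comparisons

The three exponents correspond to three kinds of difficulty. The exponent $\gamma_1$ comes from the centre of the distribution and is the one in Loader's theorem. The exponent $k/(k+d)$ comes from a distant plateau with about one observation per unit volume. The third comes from a distant ridge or spike. The Hölder condition allows curvature $R^{s-2}$ at distance $R$, so for $s>2$ a feature with little mass can have very large derivatives.

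For the gradient, with $s>2$ and $k>s-2$, Theorem 3 gives the exact exponent

$$\min\left\{\frac{2(s-1)}{2s+d},\ \frac k{k+d},\ \frac{k-s+2}{k+(d-1)s/(2s-2)}\right\}.$$

The third term is below the second precisely when $\gamma_2(d-\theta)<s-2$. Also $\gamma_1(d-\theta)\le s-2$ precisely when $s\ge5/2$. For $2<s<5/2$, therefore, the ridge, the plateau and the centre determine the exponent in turn as $k$ increases. For $s\ge5/2$ the plateau regime disappears. The change occurs at $5/2$ in every dimension.

Table 1 gives the thresholds in one dimension for the smoothness $s=p+1$ used by Loader. For local linear fitting, scaling the loss does not change them. For local quadratic and cubic fitting, the unscaled derivatives need more moments.

| Fit | $m$ | $\mathcal R_n\to0$ | $\mathcal R_n^*\asymp n^{-\gamma_1}$ | $\mathcal R_n\asymp n^{-\gamma_1}$ |
|---|---|---|---|---|
| Linear, $s=2$ | 0 | 0 | 4 | 4 |
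| | 1 | 0 | 2/3 | 2/3 |
| Quadratic, $s=3$ | 0 | 0 | 6 | 6 |
| | 1 | 1 | 4/3 | 7/3 |
| | 2 | 2 | 2/5 | 14/5 |
| Cubic, $s=4$ | 0 | 0 | 8 | 8 |
| | 1 | 2 | 2 | 6 |
| | 2 | 4 | 4/5 | 36/5 |
| | 3 | 2 | 2/7 | 26/7 |

Table 1: Moment thresholds for $d=1$ and $M\ge M_0$. Each property holds when $k$ is above the entry and fails when $k$ is below it.

The ridge also explains the use of (6). In its lower bound the relevant windows have side $h=w^{-1/(s-1)}$, which tends to infinity. The approximation bound $h^s$ for a log-polynomial density model is then large. The logistic likelihood involves only differences of $g$ over a step of order $w$, and its approximation bound $wh^{s-1}$ stays bounded.

Besides the gap for $m\ge2$ and $d\ge2$, we have not determined the logarithmic factors at or below the thresholds. Nor have we considered adaptation to unknown $s$, $k$ and $M$.
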